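# On the Optimum Convergence Factor of Stationary Multistep Extrapolation Methods for Singular Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear iteration for a solvable singular system, with iteration matrix $T$ and $\operatorname{index}(I-T)=1$, and extrapolate it with constant scalar parameters and any finite memory. Let the eigenvalues other than $1$ lie in a compact set $K$ that has at least two points and does not separate $1$ from $\infty$. For methods using one product with $T$ per step, we determine the infimum of the pseudo-spectral radius. It is the least modulus of a pole of the Hurwitz covering of the exterior of $K$. If this exterior is multiply connected, the infimum is not attained and is strictly larger than for nonsingular systems. For $p$ products per step, and $K$ a finite union of nondegenerate continua with connected complement, we find the sharp asymptotic loss against nonstationary methods. Applications concern periodic Markov chains, real spectra on both sides of $1$, and the value of knowing a real spectrum exactly.

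*Mathematics subject classification:* 65F10, 30F45, 31A15.
*Key words:* Singular systems, Extrapolation, Semiconvergence, Optimum convergence factor, Covering map.

## 1. Introduction

Let $Ax=b$ be a solvable singular system. A splitting $A=M-N$ with $M$ nonsingular gives the iteration

$$x^{k+1}=F(x^k),\qquad F(x)=Tx+M^{-1}b,\qquad T=M^{-1}N. \tag{1.1}$$

Throughout, $\operatorname{index}(I-T)=1$, and $S=\sigma(T)\setminus\{1\}$ is contained in a compact set $K\subset\mathbb C\setminus\{1\}$. An iteration is *semiconvergent* if it converges to a solution from every start. Its convergence factor is then its pseudo-spectral radius, the largest modulus of an eigenvalue other than $1$.

The extrapolation method $x^{k+1}=(1-\omega)x^k+\omega F(x^k)$ has been studied in detail (cf. [9, 16, 18]). A real $\omega$ can make it semiconvergent exactly when $S$ lies strictly on one side of the line $\operatorname{Re}\mu=1$ [16]. Wang and Song [18] found the optimum $\omega$ when $K$ is a rectangle. For certain spectra on both sides of that line, they first replaced $T$ by $T(2I-T)$.

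These results raise the question of how much extrapolation with constant parameters can achieve at all. We therefore consider all methods

$$x^{k+1}=\sum_{i=1}^{r}\sum_{l=0}^{p}\omega_{il}F^l(x^{k+1-i}),\qquad \omega_{il}\in\mathbb C,\quad\sum_{i,l}\omega_{il}=1. \tag{1.2}$$

We call $r$ the *memory* and $p$ the *degree*. A step costs $p$ products with $T$. The two methods of [18] have $r=1$ and $p=1,2$.

Let $\vartheta_p(K)$ be the infimum, over all memories and parameters, of the convergence factor per product that is guaranteed for $S\subset K$. Let $\hat\vartheta_p(K)$ be the same quantity for nonsingular systems with $\sigma(T)\subset K$. Precise definitions are given in Section 2.

Let $D$ be the component of $\hat{\mathbb C}\setminus K$ containing $\infty$, and let $g$ be its Green function with pole at $\infty$. For $1\in D$, nonstationary polynomial methods have the optimum factor $\gamma(K)=e^{-g(1)}$, with $\gamma=0$ if $K$ has capacity zero (cf. [5, 6]). For simply connected $D$, stationary methods built from a conformal map approach this factor (cf. [8, 12]).

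That theory does not give the stationary optimum for a spectrum in several pieces, and in particular for the actual spectrum of a matrix. In the consensus literature it is known that memory beyond two steps is useless when only an interval is given, but can help for particular matrices [15, 20]. To our knowledge the optimum has not been determined. Our results are as follows.

* If $K$ has at least two points and $1\in D$, then $\vartheta_1(K)$ is given exactly by a covering map of $D\setminus\{1\}$ (Theorem 2.1). For $K$ symmetric about the real axis, real parameters can give semiconvergence exactly when $K$ misses one of the half-lines $(-\infty,1)$ and $(1,\infty)$.
* If $K$ has connected complement and finitely many components, none of them a point, then $\log(\vartheta_p/\gamma)$ has exact order $p^{-1}\max_j\operatorname{dist}(pa_j,\mathbb Z)$. Here the $a_j$ are the equilibrium masses of the components. We also find the sharp asymptotic form (Theorem 3.1).
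* If $T$ is an irreducible stochastic matrix of period $q\ge3$, no method of degree one beats $\exp(-\frac\pi2\tan\frac\pi q)$, and this bound is sharp (Theorem 4.1).
* For spectra in $[0,1-1/\kappa]$, exact knowledge of the eigenvalues speeds up methods of degree one by an unbounded factor, in the worst case, precisely when there are $o(\log^2\kappa)$ eigenvalues (Theorem 4.3).

The lower bound in the last result holds for one fixed small matrix, even when the parameters are tuned to it. By comparison, the bound of [1] for stationary methods weakens as the memory grows, and oracle bounds such as [4] require large matrices that are hidden from the method.

The use of the Schwarz–Pick lemma in stability problems comes from control theory [10]. Covering maps occur in work on simultaneous stabilization [2, 3], and our formula for $\hat\vartheta_1$ is a direct instance of that idea. The covering needed for singular systems goes back to Hurwitz (cf. [11]). Section 3 uses an extremal function of Widom [19]. Rational equilibrium masses are familiar from polynomial inverse images [17], and such inverse images underlie the cyclic methods of [7]. The new point in Section 3 is a matching lower bound for every memory.

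Section 2 treats degree one, Section 3 treats higher degrees, and Section 4 contains the applications.

## 2. Determination of the Optimum Value for Degree One

We first fix notation. With (1.2) we associate

$$P_i(\mu)=\sum_l\omega_{il}\mu^l,\qquad \chi(\zeta,\mu)=1-\sum_{i=1}^rP_i(\mu)\zeta^i .$$

Methods of degree $p$ correspond to the polynomials $\chi$ with

$$\deg_\mu\chi\le p,\qquad \chi(0,\mu)\equiv1,\qquad\chi(1,1)=0. \tag{2.1}$$

Let $C(\mu)$ be the companion matrix with first row $(P_1(\mu),\dots,P_r(\mu))$. Its nonzero eigenvalues are the reciprocals of the zeros of $\chi(\cdot,\mu)$. Let $\rho_0$ be the largest value of $1/|\zeta|$ over the zeros of $\chi(\zeta,1)/(1-\zeta)$, or $0$ if there are none. Put

$$\hat\vartheta(\chi,K)=\max_{\mu\in K}\rho(C(\mu)),\qquad \vartheta(\chi,K)=\max\{\hat\vartheta(\chi,K),\rho_0\},$$

$$\hat\vartheta_p(K)=\inf_\chi\hat\vartheta(\chi,K)^{1/p},\qquad \vartheta_p(K)=\inf_\chi\vartheta(\chi,K)^{1/p}.$$

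Both infima increase with $K$. The choice $\chi=1-\zeta$ shows that they are at most $1$. We write $\mathbb D$ for the open unit disc.

**Lemma 2.1.** *The method (1.2) is semiconvergent if and only if $\vartheta(\chi,S)<1$. In that case its pseudo-spectral radius is $\vartheta(\chi,S)$.*

*Proof.* The differences from a fixed solution satisfy $e^{k+1}=\sum_iP_i(T)e^{k+1-i}$, and $T$ is similar to $\operatorname{diag}(I,T')$ with $\sigma(T')=S$. Semiconvergence means that the first component of $e^k$ always converges and the second always tends to zero.

The first condition says that $1$ is a simple eigenvalue of the companion matrix $C(1)$ and that the other eigenvalues lie in $\mathbb D$. After triangularizing $T'$, the second says that $\rho(C(\mu))<1$ on $S$. These matrices account for all eigenvalues of the iteration. $\square$

The modes counted by $\rho_0$ lie in the null space of $A$. They are absent if all starting vectors coincide and the arithmetic is exact, but perturbations excite them.

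**Lemma 2.2.** *Let $R>1$. Let $\chi$ be a polynomial in $\mu$ whose coefficients are holomorphic in $|\zeta|<R$. Suppose that (2.1) holds and that $\chi(\cdot,\mu)$ has no zero for $\mu\in K$. Then $\hat\vartheta_p(K)^p\le1/R$.*

*If, in addition, $\zeta=1$ is the only zero of $\chi(\cdot,1)$ and is simple, then $\vartheta_p(K)^p\le1/R$. If $\chi$ has real Taylor coefficients, real parameters suffice.*

*Proof.* Let $\chi_r$ be the Taylor polynomial of degree $r$ in $\zeta$. The polynomials $\chi_r-\chi_r(1,1)\zeta$ satisfy (2.1). For $1<R'<R$ they converge to $\chi$ uniformly on $\{|\zeta|\le R'\}\times(K\cup\{1\})$. For large $r$ they therefore have no zero there with $\mu\in K$. Under the additional hypothesis, Rouché's theorem gives exactly one zero with $\mu=1$. Let $R'\to R$. $\square$

Suppose now that $K$ has at least two points and $1\in D$. Then $D\setminus\{1\}$ is hyperbolic. The covering that belongs to the cyclic group generated by a small loop around $1$ is a punctured disc. Filling in the puncture gives a holomorphic map

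$$H:\mathbb D\to D,\qquad H(0)=1,\quad H'(0)>0,$$

whose restriction $\mathbb D\setminus\{0\}\to D\setminus\{1\}$ is a covering. This map is unique and is called the *Hurwitz covering* [11]. Up to a real translation, $\tau\mapsto H(e^{2\pi i\tau})$ is the universal covering of $D\setminus\{1\}$ by the upper half-plane that places the cusp $1$ at $i\infty$ with width $1$.

If $K$ has at least three points, let $U:\mathbb D\to D$ be the universal covering with $U(0)=1$ and $U'(0)>0$. Let $d_D$ be the hyperbolic distance of curvature $-1$.

**Lemma 2.3.** *If $h:\mathbb D\to D$ is holomorphic and $h^{-1}(1)=\{0\}$, then $h=H\circ\varphi$ for a holomorphic $\varphi:\mathbb D\to\mathbb D$ with $\varphi(0)=0$.*

*Proof.* The map $h$ sends a small loop around $0$ to a power of a small loop around $1$. Hence its restriction to $\mathbb D\setminus\{0\}$ has a lift $\varphi$. The lift is bounded and nonconstant, so it extends to a map $\mathbb D\to\mathbb D$. Finally, $H(\varphi(0))=1$ forces $\varphi(0)=0$. $\square$

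We can now state the main result.

**Theorem 2.1.** *Let $K$ have at least two points. If $1\notin D$, then $\hat\vartheta_1(K)=\vartheta_1(K)=1$. If $1\in D$, the following statements hold.*

(i) *For singular systems,*

$$\vartheta_1(K)=\min\{|u|:H(u)=\infty\}\in(0,1). \tag{2.2}$$

(ii) *Let $K$ be symmetric about the real axis. A real method of degree one with $\vartheta(\chi,K)<1$ exists if and only if $K$ misses $(-\infty,1)$ or misses $(1,\infty)$. The infimum over real methods is then given by (2.2) with $u$ restricted to real values.*

(iii) *If $K$ has exactly two points, then $\hat\vartheta_1(K)=0$. Otherwise*

$$\hat\vartheta_1(K)=\min\{|u|:U(u)=\infty\}=\tanh\tfrac12d_D(1,\infty).$$

*Proof.* For $0<\theta<1$, the map

$$m_\theta(u)=\frac{\theta-u}{\theta(1-\theta u)}$$

takes $\mathbb D$ onto $|\zeta|<1/\theta$, with $m_\theta(0)=1$ and $m_\theta(\theta)=0$.

Write a method of degree one as $\chi=\alpha(\zeta)-\mu\beta(\zeta)$, so that $\alpha(0)=1$, $\beta(0)=0$ and $\alpha(1)=\beta(1)$. Suppose that $\hat\vartheta(\chi,K)\le\theta$. In $|\zeta|<1/\theta$ the polynomials $\alpha$ and $\beta$ have no common zero, and $\alpha/\beta$ omits $K$. Thus

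$$h=(\alpha/\beta)\circ m_\theta$$

omits $K$ and satisfies $h(0)=1$ and $h(\theta)=\infty$. Its image is connected and so lies in $D$. In particular $1\in D$, which proves the first assertion.

(i) Denote the minimum in (2.2) by $\eta$. If $\vartheta(\chi,K)\le\theta$, then $h$ takes the value $1$ only at $0$. Lemma 2.3 gives $H(\varphi(\theta))=\infty$, and Schwarz's lemma yields

$$\eta\le|\varphi(\theta)|\le\theta. \tag{2.3}$$

Conversely, let $u_0$ be a pole of $H$, and put $\theta=|u_0|$. The function

$$f(\zeta)=H\big(u_0\theta^{-1}m_\theta^{-1}(\zeta)\big),\qquad|\zeta|<1/\theta,$$

omits $K$ and has a pole at $0$. It takes the value $1$ only at $\zeta=1$, with multiplicity one. For $1<R<1/\theta$, write $f=\alpha/\beta$ in $|\zeta|<R$, where $\beta$ is a polynomial whose zeros are the poles of $f$ there and $\alpha$ is holomorphic. Scale so that $\alpha(0)=1$. Lemma 2.2, applied to $\alpha-\mu\beta$, gives $\vartheta_1(K)\le1/R$. Hence $\vartheta_1(K)\le|u_0|$.

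(ii) By uniqueness, $H(\bar u)=\overline{H(u)}$. For a real method, $\varphi=H^{-1}\circ h$ near $0$ has real Taylor coefficients, so the pole $\varphi(\theta)$ in (2.3) is real. Conversely, a real pole $u_0$ gives real $\alpha$ and $\beta$ in the construction above.

It remains to decide when a real pole exists. If $u_0$ is one, then $H$ maps the segment from $0$ to $u_0$ to a path from $1$ to $\infty$ in the extended real line. This path avoids $K$ and covers one of the two half-lines. Conversely, if a half-line avoids $K$, lift it through $H$ starting at $0$. The lift equals its conjugate by uniqueness of lifts, so it ends at a real pole.

(iii) Now no restriction is placed on the other points where $h=1$. Every holomorphic $h:\mathbb D\to D$ with $h(0)=1$ lifts through $U$, so the proof of (i) applies with $U$ in place of $H$. If $K$ has two points, then $D$ is covered by $\mathbb C$. Restricting that covering to arbitrarily large discs gives $\hat\vartheta_1(K)=0$. $\square$

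**Corollary 2.1.** *Let $K$ have at least two points, and let $1\in D$.*

(i) *If $D$ is simply connected, then $\gamma(K)=\hat\vartheta_1(K)=\vartheta_1(K)$.*

(ii) *Otherwise $\hat\vartheta_1(K)<\vartheta_1(K)$, and no method attains $\vartheta_1(K)$. If $K$ has at least three points, then also*

$$\gamma(K)\le\prod_{U(u)=\infty}|u|<\hat\vartheta_1(K). \tag{2.4}$$

*Proof.* In case (i), both $H$ and $U$ are the Riemann map.

In case (ii), the fundamental group of $D\setminus\{1\}$ is free and nonabelian. Hence $H$ has infinitely many sheets and is not rational. Equality throughout (2.3) would make $\varphi$ a rotation and $H$ rational, so the infimum is not attained.

For two points, the strict inequality follows from Theorem 2.1. For more points, write $H=U\circ\psi$ with $\psi(0)=0$. The map $\psi$ is not a rotation, because $U$ takes the value $1$ infinitely often. Therefore $|\psi(u)|<|u|$ for $u\ne0$, and $\hat\vartheta_1<\vartheta_1$.

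Finally, by the minimum principle, $g\circ U$ dominates every finite sum of Green functions of $\mathbb D$ taken at distinct poles of $U$. Evaluation at $0$ gives (2.4). $\square$

## 3. Methods of Higher Degree

In this section $K=K_1\cup\dots\cup K_m$, where the $K_j$ are disjoint continua with more than one point, and $D=\hat{\mathbb C}\setminus K$ is connected. Let $a_j$ be the mass that the equilibrium measure of $K$ gives to $K_j$, and put $a=(a_1,\dots,a_m)$. We write $G$ for the Green kernel of $D$, and $c,C$ for positive constants independent of the method and of $p$. Standard facts of potential theory are taken from [13, 14].

The *flux* of a function $V$ across a Jordan curve $\Gamma$ is $\frac1{2\pi}\int_\Gamma\partial_nV\,ds$. Let $\Gamma_j$ be a smooth Jordan curve surrounding $K_j$ and no other component. The flux of $g$ across $\Gamma_j$ is $a_j$.

Let $\mathcal V$ be the class of nonnegative superharmonic functions on $D$ whose Riesz measure $\nu_V=-\Delta V/2\pi$ is a locally finite sum of integer point masses. For $V\in\mathcal V$, choose the $\Gamma_j$ to avoid these masses. The fluxes of $V$ modulo $1$ do not depend on this choice, and they form a vector

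$$\operatorname{per}V\in\Xi=\Big\{\xi\in(\mathbb R/\mathbb Z)^m:\sum_j\xi_j=0\Big\}.$$

Following Widom [19], we set

$$w(\xi)=\inf\{V(1):V\in\mathcal V,\ \operatorname{per}V=\xi\}.$$

We also write $\|\xi\|=\max_j\operatorname{dist}(\xi_j,\mathbb Z)$.

**Lemma 3.1.** *The function $w$ is subadditive, and $c\|\xi\|\le w(\xi)\le C\|\xi\|$.*

*Proof.* Subadditivity follows by adding functions.

The period matrix of the harmonic measures of $K_1,\dots,K_m$ has rank $m-1$, and its range consists of the vectors with sum zero. Each $\xi\in\Xi$ has a representative in this range of size $O(\|\xi\|)$. Take a combination of the harmonic measures with these fluxes and with coefficients $O(\|\xi\|)$, and add a constant of the same order to make it nonnegative. This proves the upper bound.

For the lower bound we use the weak Harnack inequality

$$\int_QV\le C_QV(1), \tag{3.1}$$

valid for nonnegative superharmonic $V$ and compact $Q\subset D$, with spherical area. Let $Q$ be a neighbourhood of fixed curves $\Gamma_j$, and let $V\in\mathcal V$. If $V$ has a mass at some $y\in Q$, then $V(1)\ge G(1,y)\ge c$. Otherwise $V$ is harmonic inside $Q$, and (3.1) bounds its fluxes by $CV(1)$. $\square$

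**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that every method $\chi$, of any degree $p$ and any memory, satisfies*

$$pg(1)+\log\hat\vartheta(\chi,K)\ge\min\{\delta p,\ (1-\varepsilon)w(pa)\}.$$

*Proof. Step 1: the two largest eigenvalues.* We may assume $r\ge2$. Put $\theta=\hat\vartheta(\chi,K)$. Then $\theta>0$, since otherwise all $P_i$ would vanish on the infinite set $K$.

Order the eigenvalues of $C(\mu)$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic or identically $-\infty$. Applied to $C(\mu)$ and its second exterior power, this covers $\log|\lambda_1|$ and $\log|\lambda_1\lambda_2|$. Jensen's formula gives

$$\prod_i\max\{1,|\lambda_i|\}\le\max_{|\zeta|=1}|\chi(\zeta,\mu)|=O(|\mu|^p),\qquad\mu\to\infty .$$

The maximum principle therefore yields

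$$|\lambda_1|\le\theta e^{pg},\qquad|\lambda_1\lambda_2|\le\theta^2e^{pg}. \tag{3.2}$$

Hence

$$V=pg+\log\theta-\log|\lambda_1|$$

is nonnegative and superharmonic on $D$, the point $\infty$ being removable. Since $|\lambda_1(1)|\ge1$, we have $V(1)\le pg(1)+\log\theta$.

The set $E=\{V\ge pg/2\}$ is closed in $D\setminus\{\infty\}$. Outside $E$, (3.2) gives $|\lambda_1|>|\lambda_2|$, so $\lambda_1$ is single-valued, holomorphic and nonzero there. By the argument principle,

$$\operatorname{flux}V\equiv p\operatorname{flux}g\pmod 1\quad\text{across every Jordan curve in } D\setminus(E\cup\{\infty\}). \tag{3.3}$$

*Step 2: the set $E$ is small.* Suppose that the lemma fails. Then there are methods of degrees $p_n$ such that, with $w_n=w(p_na)$,

$$V_n(1)/p_n\to0,\qquad V_n(1)<(1-\varepsilon)w_n .$$

We claim that $\operatorname{cap}(E_n\cap Q)\to0$ for every compact $Q\subset D\setminus\{\infty\}$. Suppose that these capacities stay above a positive constant along a subsequence. Let $u_n$ be the Green potential of the equilibrium measure of $E_n\cap Q$. Frostman's theorem and the maximum principle give $u_n\le C$, while $u_n(1)\ge\min_QG(1,\cdot)>0$. Since $V_n\ge cp_n$ on $E_n\cap Q$, the minimum principle gives $V_n\ge(c/C)p_nu_n$ on $D$. This contradicts $V_n(1)/p_n\to0$ and proves the claim.

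A Lipschitz map multiplies capacity by at most its Lipschitz constant. So for large $n$, the set $E_n$ cannot meet every curve in a fixed band of parallel curves. Consequently each smooth Jordan curve in $D\setminus\{\infty\}$ is a limit of parallel curves, the $n$th of which avoids $E_n$.

*Step 3: passage to the limit.* By Lemma 3.1 and (3.1) we may assume that $w_n\to w_*$ and that $V_n/w_n\to W$ in $L^1_{\rm loc}(D)$, where $W\ge0$ is superharmonic. The Riesz measures converge weakly, and the mean value inequality gives $W(1)\le1-\varepsilon$.

Let $B\subset D$ be a closed spherical disc whose boundary avoids $\infty$ and has $\nu_W$-measure zero. By Step 2 and (3.3), there are discs $B_n\to B$ with

$$\nu_{V_n}(B_n)\in\mathbb Z,\qquad \nu_{V_n}(B_n)/w_n\to\nu_W(B).$$

If $w_*=0$, these integers eventually vanish, so $W$ is harmonic. In this case put $\widetilde V_n=w_nW$. If $w_*>0$, then $w_*\nu_W(B)$ is an integer for every such $B$. Shrinking the discs around each point shows that $w_*W\in\mathcal V$. In this case put $\widetilde V_n=w_*W$. In both cases,

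$$\widetilde V_n\in\mathcal V,\qquad\widetilde V_n(1)\le(1-\varepsilon+o(1))w_n .$$

Choose $\Gamma_j$ to avoid the masses of $W$. Let $\phi_j\in C_c^\infty(\mathbb C)$ equal $1$ near $K_j$ and $0$ near the other components. By Green's formula, the flux of $V$ across $\Gamma_j$ is

$$\frac1{2\pi}\int V\Delta\phi_j+\int(\phi_j-\mathbf 1_{\operatorname{int}\Gamma_j})\,d\nu_V .$$

Both integrals extend over compact subsets of $D$. Hence the fluxes of $V_n/w_n$ across the curves of Step 2 that tend to $\Gamma_j$ converge to the flux of $W$. Together with (3.3), this gives

$$\|p_na-\operatorname{per}\widetilde V_n\|=o(w_n).$$

Lemma 3.1 now yields $w_n\le\widetilde V_n(1)+o(w_n)\le(1-\varepsilon+o(1))w_n$. This is impossible, since $w_n>0$. $\square$

**Theorem 3.1.** *Under the assumptions of this section, put*

$$\ell_p=p\log\frac{\vartheta_p(K)}{\gamma(K)},\qquad\hat\ell_p=p\log\frac{\hat\vartheta_p(K)}{\gamma(K)}.$$

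*Then, as $p\to\infty$,*

$$(1-o(1))\,w(pa)\le\hat\ell_p\le\ell_p\le w(pa).$$

*Moreover, for every $p\ge1$,*

$$c\|pa\|\le\hat\ell_p\le\ell_p\le C\|pa\|. \tag{3.4}$$

*In particular, $\vartheta_p(K)=\gamma(K)$ if and only if all the numbers $pa_j$ are integers.*

*Proof.* Since $w$ is bounded, both lower bounds follow from Lemmas 3.1 and 3.2. It remains to prove $\ell_p\le w(pa)$.

Let $V\in\mathcal V$ have $\operatorname{per}V=pa$. All fluxes of $pg-V$ are integers, so $pg-V=\log|\Lambda|$ for a function $\Lambda$ holomorphic in $\mathbb C\setminus K$. We must show that $\vartheta_p(K)^p\le1/|\Lambda(1)|$. This is trivial if $|\Lambda(1)|\le1$, so we may assume $\Lambda(1)=R>1$.

Since $|\Lambda|\le e^{pg}$, the maximum principle shows that $\Lambda$ has a pole at $\infty$, of some order $p'\le p$. The function $\Phi=R/\Lambda$ maps $D'=\{y\in D:|\Lambda(y)|>1\}$ properly onto $|\zeta|<R$, with degree $p'$. Fix $\mu_0\in K$ and define, counting multiplicities,

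$$\chi(\zeta,\mu)=\prod_{y\in D',\ \Phi(y)=\zeta}\Big(1-\frac{\mu-\mu_0}{y-\mu_0}\Big).$$

The coefficients are symmetric functions of the fibre and hence holomorphic in $\zeta$. The fibre over $0$ consists only of $\infty$, so $\chi(0,\mu)=1$. Moreover, $\chi(\zeta,\mu)=0$ exactly when $\mu\in D'$ and $\Phi(\mu)=\zeta$.

Thus there is no zero for $\mu\in K$, and the only zero for $\mu=1$ is $\zeta=1$. This zero is simple: if $\Phi$ has local degree $s$ at $1$, then $s$ factors vanish, each of order $|\zeta-1|^{1/s}$. Lemma 2.2 completes the proof. $\square$

If the $K_j$ are real intervals, the harmonic function constructed in Lemma 3.1 is symmetric about the real axis. The resulting $\Lambda$ and $\chi$ are then real, so (3.4) also holds for real parameters.

## 4. Applications

We begin with Markov chains, taking $A=I-T$ with $T$ stochastic.

**Theorem 4.1.** *Let $T$ be an irreducible stochastic matrix of period $q\ge3$. Then*

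$$\vartheta_1(S)\ge\exp\Big(-\frac\pi2\tan\frac\pi q\Big).$$

*Equality holds for the cyclic permutation matrix of order $q$, and real parameters suffice to approach it.*

*Proof.* By the Perron–Frobenius theorem, $S$ contains the set $K$ of $q$th roots of unity other than $1$. For the cyclic matrix, $S=K$. We evaluate (2.2) for this $K$.

The reflections in the unit circle and in the lines $\arg\mu\in(\pi/q)\mathbb Z$ are hyperbolic isometries of $D\setminus\{1\}$. Their fixed curves cut it into $4q$ congruent triangles with angles $0$, $\pi/2$ and $\pi/q$. The last angle lies at $0$ or $\infty$, and four triangles meet at the cusp $1$.

Lift a triangle with side $(1,\infty)$ to the upper half-plane, placing this cusp at $i\infty$ with width $1$. The lift has two vertical sides at distance $1/4$. Its third side lies on a semicircle orthogonal to one of them. Hence the vertex of angle $\pi/q$ has height $\frac14\tan(\pi/q)$.

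Take a highest preimage of $\{0,\infty\}$. Reflections in the vertical sides move it into the strip between them without changing its height. It cannot lie below the semicircle, since reflection in the semicircle would raise it. It is therefore the vertex just found.

The nearest pole of $H$ thus has modulus $\exp(-2\pi\cdot\frac14\tan\frac\pi q)$. It is the endpoint of the lift of $(1,\infty)$, so it is real. $\square$

For the cyclic matrix, the best single parameter is $\omega=1/2$, with factor $\cos(\pi/q)$. Memory therefore reduces the asymptotic number of steps per digit from order $q^2$ to order $q$, and no further.

Table 4.1: Optimum factors for the cyclic chain, evaluated from the formulas.

| $q$ | 3 | 4 | 6 | 10 | 100 |
|---|---|---|---|---|---|
| one parameter | 0.5000 | 0.7071 | 0.8660 | 0.9511 | 0.9995 |
| $\vartheta_1$ | 0.0658 | 0.2079 | 0.4038 | 0.6003 | 0.9518 |

Next we consider a real spectrum on both sides of $1$. For the set below, [18, Corollary 2.1] gives the factor $(\kappa^2-1)/(\kappa^2+1)$ for two products.

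**Theorem 4.2.** *Let $K=\{\mu\in\mathbb R:d\le|1-\mu|\le\kappa d\}$, where $d>0$ and $\kappa>1$. No real method of degree one has $\vartheta(\chi,K)<1$. With complex parameters,*

$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/4}\le\vartheta_1(K)\le\theta:=\frac{4\kappa-1}{4\kappa+1}.$$

*Both bounds equal $\exp(-\frac1{2\kappa}+O(\kappa^{-3}))$ as $\kappa\to\infty$. The factor $\theta$ is achieved with memory three by*

$$\chi=(1-\zeta)(1-\theta^2\zeta)(1+\theta\zeta)+\frac{i(1+\theta)^2}{2\kappa d}(1-\mu)\,\zeta(1-\theta\zeta). \tag{4.1}$$

*Proof.* The first assertion is Theorem 2.1(ii). The argument given there also shows that $U$ has no real pole. Its poles therefore occur in conjugate pairs, and (2.4) gives $\gamma\le\hat\vartheta_1^2$. The substitution $(1-\mu)^2$ maps $K$ to an interval and shows that $\gamma^2=(\kappa-1)/(\kappa+1)$. This proves the lower bound.

Put $t=1/(2\sqrt\kappa)$ and $s=\frac it\,\frac{1-\theta\zeta}{1+\theta\zeta}$. Then $\theta=(1-t^2)/(1+t^2)$, and the equation $\chi=0$ becomes

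$$f(s):=\frac{s^2+t^2}{s(1+t^2s^2)}=\frac{1-\mu}{d\sqrt\kappa}.$$

For $\mu\in K$ the right-hand side lies in $\pm[2t,1/(2t)]$. The function $f$ is odd, and

$$f(0+)=\infty,\qquad f(t)<2t,\qquad f(1/t)>1/(2t),\qquad f(\infty)=0.$$

So there are three real solutions $s$, and all three zeros of $\chi(\cdot,\mu)$ have modulus $1/\theta$. Finally, (4.1) shows that $\rho_0=\theta$. $\square$

The bounds of [18] use only an enclosure of the spectrum. We now ask how much is gained by knowing the eigenvalues themselves. For the whole interval $[0,1-1/\kappa]$, Corollary 2.1 gives $1-\vartheta_1=2/(\sqrt\kappa+1)$, the value of the classical two-step method.

**Theorem 4.3.** *Let $L=\log\kappa\ge2$, and let $n\ge L$ be an integer. Let $\Theta$ be the supremum of $\vartheta_1(K)$ over the sets $K\subset[0,1-1/\kappa]$ with at most $n+1$ points. There are absolute constants $c,C>0$ such that*

$$c\,\kappa^{-1/2}e^{cL^2/n}\le1-\Theta\le C\,\kappa^{-1/2}e^{CL^2/n}.$$

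*The right-hand inequality is already satisfied by $1-\vartheta_1(K)$ for $K=\{1-\kappa^{-j/n}:0\le j\le n\}$.*

*Proof.* Use the coordinate $z=\kappa(1-\mu)=e^{x+iy}$. The interval becomes $[1,\kappa]$, and the points $\mu=1,\infty$ become $z=0,\infty$.

*The right-hand inequality.* Put $h=L/n\le1$, and take the points $z=e^{jh}$, $0\le j\le n$. Let $\lambda(x,y)$ be the hyperbolic density of their complement in the coordinate $x+iy$. With $y_*=\min\{y,2\pi-y\}$, we claim that

$$\lambda\ge\frac{c}{h+y_*}\quad\text{on } Q=[0,L]\times[0,2\pi]. \tag{4.2}$$

Indeed, let $t=\min\{1,h+y_*\}$. We can choose three of the points whose mutual distances are comparable to $t|z|$ and which lie within $Ct|z|$ of $z$. Comparison with the sphere punctured at these three points gives $\lambda\ge c/t$, and hence (4.2).

Let $\lambda_0$ be the hyperbolic density of the strip $-Bh<y<2\pi+Bh$, so that

$$\frac{\pi}{2\pi+2Bh}\le\lambda_0\le\frac2{y_*+Bh}.$$

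The function

$$\psi=B\big(e^{-x/4}+e^{(x-L)/4}\big)\cos\frac{y-\pi}4$$

is positive and harmonic on $Q$. For a sufficiently large absolute constant $B$, (4.2) shows that $\tilde\lambda=\lambda_0e^{-\psi}\le\lambda$ on $\partial Q$. Since $\Delta\log\tilde\lambda=\lambda_0^2\ge\tilde\lambda^2$ and $\Delta\log\lambda=\lambda^2$, the maximum principle gives $\tilde\lambda\le\lambda$ on $Q$, as in Ahlfors' lemma.

Every path from $z=0$ to $z=\infty$ therefore has hyperbolic length at least

$$\int_0^L\min_y\tilde\lambda\,dx\ge\frac L2-ChL-C .$$

The inequality follows from Theorem 2.1(iii), $\vartheta_1\ge\hat\vartheta_1$ and $1-\tanh(d/2)\le2e^{-d}$.

*The left-hand inequality.* After adding points, which can only increase $\vartheta_1$, we may assume that $K$ corresponds to the points $e^{x_j}$, where

$$0=x_0<\dots<x_J=L,\qquad h_j=x_j-x_{j-1}\le1,\qquad J\le3n.$$

Let $\Sigma'$ be the union of the strip $0<y<2\pi$ with the open discs whose diameters are the gaps $(x_{j-1},x_j)$ and their translates by $2\pi i$. Attach the protruding half-discs, by means of $z=e^{x+iy}$, to the two banks of $\hat{\mathbb C}\setminus[1,\kappa]$. This produces a simply connected Riemann surface $\Sigma$ containing $\Sigma'$.

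On $\Sigma$ the function $z$ omits every $e^{x_j}$ and has exactly one zero. Uniformizing $\Sigma$ and applying Lemma 2.3 and (2.2), we obtain

$$\vartheta_1(K)\le\tanh\tfrac12d_\Sigma(0,\infty).$$

In the slit sphere, the distances from $0$ to $-1$ and from $-\kappa$ to $\infty$ are bounded by an absolute constant. Hence $d_\Sigma(0,\infty)\le C+d_{\Sigma'}(i\pi,L+i\pi)$.

Map $\Sigma'$ conformally onto the original strip, preserving the ends and the centre line. Let $v$ be the imaginary part of this map. On $0<y<\pi$, the bounded harmonic function $v-y$ has boundary values $v(x,0)\ge0$ and $0$. Thus $v\ge y$ there, and the Poisson formula gives

$$\partial_yv(x,\pi)=1-\int k(x-t)\,v(t,0)\,dt$$

with a fixed positive continuous kernel $k$.

In the disc over the $j$th gap we have $v\ge\max\{y,0\}$. The mean value property and Harnack's inequality then give $v\ge ch_j$ on the middle third of that gap. Consequently

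$$d_{\Sigma'}(i\pi,L+i\pi)=\frac12\int_0^L\partial_yv(x,\pi)\,dx\le\frac L2-c\sum_jh_j^2\le\frac L2-\frac{cL^2}{3n}.$$

Since $1-\tanh(d/2)\ge e^{-d}$, the proof is complete. $\square$

In particular, there is a diagonal matrix of order $O(\log^2\kappa)$ on which every method of degree one asymptotically needs at least $c\sqrt\kappa$ steps per digit. Extrapolation with varying parameters solves the same system exactly in $O(\log^2\kappa)$ steps.

**Example 4.1.** Let $K=\{x_m,x_M\}$ with $x_m<x_M<1$, and put $\kappa=(1-x_m)/(1-x_M)$. The Möbius map taking $1,x_m,x_M$ to $0,1,\infty$ takes $\infty$ to $1-1/\kappa$. It turns $H$, up to a rotation, into the elliptic modular function of the nome. Points of the imaginary axis are highest in their $\Gamma(2)$-orbits, so

$$\vartheta_1(K)=\exp\Big(-\pi\,\frac{\mathbf K(\kappa^{-1/2})}{\mathbf K(\sqrt{1-1/\kappa})}\Big),\qquad\hat\vartheta_1(K)=0,$$

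where $\mathbf K$ is the complete elliptic integral of the first kind. As $\kappa\to1$, the factors of one-parameter extrapolation, of the classical two-step method and of the optimum are asymptotic to $(\kappa-1)/2$, $(\kappa-1)/4$ and $(\kappa-1)/16$, respectively.

**Example 4.2.** Consider the random walk on $n$ states with probabilities $1/10$ and $9/10$ studied in [18]. For its Gauss–Seidel matrix,

$$S_n=\{0\}\cup\{0.36\cos^2(j\pi/(n-1)):1\le j\le n-2\},$$

and the one-parameter optimum tends to $9/41\approx0.2195$. We show that $\vartheta_1(S_n)\to1/9$.

By monotonicity, $\vartheta_1(S_n)\le\gamma([0,0.36])=1/9$. Since $S_n$ becomes dense in $[0,0.36]$, the universal coverings $U_n$ form a normal family by Montel's theorem. Along a suitable subsequence they converge to a map that takes $0$ to $1$ and has a pole of modulus $\liminf\hat\vartheta_1(S_n)$. This map is nonconstant, so by Hurwitz's theorem it omits $[0,0.36]$. Schwarz's lemma then gives $\liminf\hat\vartheta_1(S_n)\ge1/9$.

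For this chain, the two-step method is therefore asymptotically optimal among all methods of degree one.
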